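# Minimax bias of smoothed empirical distribution functions and of the area under the smoothed ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous estimator of the receiver operating characteristic (ROC) curve is usually obtained by smoothing two empirical distribution functions, which destroys their unbiasedness. We determine how much bias is unavoidable. For a continuous estimator based on $m$ observations, the smallest maximal bias over all continuous distributions is of order $1/m$ if the estimator is a distribution function. Without this requirement, it is of order $1/(m\log m)$ if the maximal mean squared error stays bounded, and of order $1/m^2$ if that error is merely finite. We find the order of the whole trade-off and attain it with explicit estimators. For bounded nonincreasing densities with unknown left endpoint, the last value is exactly $1/(2m^2)$. The same orders, in the smaller sample size, hold for the area under the ROC curve when the samples are smoothed separately by estimators with uniformly bounded values and variation.

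**Keywords** Receiver operating characteristic (ROC) curve · Smoothed empirical distribution function · Minimax bias · Spacings · Polynomial inequalities

## 1 Introduction

The receiver operating characteristic (ROC) curve shows how well a diagnostic score separates healthy from diseased individuals (Pepe 2003). Let the scores $X$ and $Y$ in these groups be independent, with unknown continuous distribution functions $F$ and $G$. The test which declares disease above a cutoff $c$ has specificity $F(c)$ and sensitivity $1-G(c)$. The ROC curve consists of the points $(1-F(c),1-G(c))$, and the area under it is

$$AUC=\int(1-G)\,dF=P(X<Y).$$

Let $\mathbf X_m=(X_1,\dots,X_m)$ and $\mathbf Y_n=(Y_1,\dots,Y_n)$ be independent samples from $F$ and $G$. Their empirical distribution functions $F_m$ and $G_n$ are unbiased at every cutoff. The area $AUC_{m,n}$ under the empirical ROC curve is the Mann–Whitney statistic, which is also unbiased (Bamber 1975).

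Since $F_m$ and $G_n$ are step functions, they are often smoothed. Read (1972) studied a polygonal estimator of $F$, and Lloyd (1998) applied kernel estimators to the ROC curve. Zieliński (2007) took as a bandwidth the smallest spacing $H_m$ between the order statistics $X_{1:m}<\dots<X_{m:m}$, and obtained an estimator whose accuracy is uniform over all continuous $F$. Developing this idea, Jokiel-Rokita and Pulit (2013) based an ROC curve estimator on

$$\widetilde F_m(x)=\frac1m\sum_{j=1}^m T\Big(\frac{x-Q_j}{Q_{j+1}-Q_j}\Big).\tag{1}$$

Here $Q_2,\dots,Q_m$ are the midpoints between consecutive order statistics, $Q_1\le X_{1:m}$ and $Q_{m+1}\ge X_{m:m}$. The function $T$ is a continuous distribution function which increases strictly from 0 to 1 on $[0,1]$. They proved that $|\widetilde F_m-F_m|\le1/m$, so the bias of (1) never exceeds $1/m$. The midpoints were meant to prevent a one-sided error, and in their simulations the resulting ROC curve had a smaller integrated bias than the kernel one.

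This raises a question: *how small can the bias of a continuous estimator be made, if nothing is known about $F$ except its continuity?*

The closest earlier results are qualitative. Rosenblatt (1956) showed that a density has no unbiased estimator; see also Bickel and Lehmann (1969) and Seheult and Quesenberry (1971). Doss and Sethuraman (1989), Liu and Brown (1993) and Derumigny and Schmidt-Hieber (2023) showed that a small bias can force a large variance. These results do not answer our question. The value $F(x)$ has an unbiased estimator with small variance, and a continuous estimator can agree with it at any prescribed $x$. The obstacle appears only when all cutoffs are considered together. We know of no earlier positive lower bound valid for all continuous estimators, and of no uniform upper bound of order $o(1/m)$.

We show that if the estimator may differ from $F_m$ by $K/m$ in root mean square, $K\ge1$, then the minimax bias is of order

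$$\frac{1}{m\,\min\{m,\;3+\log K\}}.$$

This order is attained by linear combinations of estimators similar to (1), with spacings of higher order as bandwidths. If the estimator has to be a distribution function, the order $1/m$ of (1) is optimal.

Some of our tools come from other problems. Polynomial approximation yields logarithmic gains in the estimation of unseen species (Wu and Yang 2019). The three-circles and three-lines theorems were applied to similar extremal problems by Moitra and Saks (2013) and Polyanskiy et al. (2017). Signed nearest neighbour weights are a known way of reducing bias under smoothness assumptions (Samworth 2012).

In Sect. 2 we construct the estimators and prove the main theorem. In Sect. 3 we find exact constants for nonincreasing densities, and show that the orders $1/m$ and $1/(m\log m)$ cannot be improved even at a typical fixed density. Section 4 treats the AUC, and Sect. 5 discusses limitations and open problems.

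## 2 Smoothed empirical distribution functions with minimax bias

Throughout, $m,n\ge2$, and samples with ties, which have probability zero, are ignored. A *continuous estimator* is a real function $\widehat F(x)=\varphi(x;\mathbf X_m)$ which is measurable in the sample and continuous in $x$. It need not be monotone. In Sects. 2 and 3 it may also depend on an independent random element with a fixed law, such as $\mathbf Y_n$, which we suppress in the notation.

For a class $\mathcal F$ of distribution functions put

$$B(\widehat F,\mathcal F)=\sup_{F\in\mathcal F}\sup_{x}|E_F\widehat F(x)-F(x)|,$$

$$D(\widehat F,\mathcal F)=m\sup_{F\in\mathcal F}\sup_x\big\{E_F(\widehat F(x)-F_m(x))^2\big\}^{1/2}.$$

Let $\beta_m(K,\mathcal F)$ be the infimum of $B$ over continuous estimators with $D\le K$. For $K=\infty$ we require $D<\infty$, that is, a finite maximal mean squared error (MSE). Let $\beta_m^+(\mathcal F)$ be the infimum of $B$ over continuous estimators which are distribution functions.

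Averaging $\varphi$ over permutations of the sample preserves its bias, continuity, bounds and monotonicity, and does not increase $D$. In proofs of lower bounds we therefore take $\varphi$ symmetric.

We denote by $\mathcal C$ the class of all continuous distribution functions. Its subclass $\mathcal M$ consists of those with a bounded density which vanishes to the left of some point and is nonincreasing to the right of it. We write $b_{m,k}(a)=\binom mk a^k(1-a)^{m-k}$.

With $T$ as in (1), define

$$S_k(x)=\frac k{2m}+\frac1m\sum_{j=1}^{m-k}T\Big(\frac{x-X_{j:m}}{X_{(j+k):m}-X_{j:m}}\Big),\qquad k=1,\dots,m-1.\tag{2}$$

Fix an integer $\ell$ with $0\le\ell\le m/2-1$, and set

$$M=m-1-2\ell,\qquad A=(\ell+1)(m-\ell),$$

$$q(s)=\sum_{j=0}^{\ell}(-1)^jq_j\,s^j(1-s)^{\ell-j},\qquad q_j=\frac1{j+1}\binom \ell j\binom{m-1-\ell}{j}.$$

Define numbers $u_1,\dots,u_m$ by the polynomial identity

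$$w(s):=(1-s)^Mq(s)^2=\sum_{i=1}^m u_i\,b_{m-1,i-1}(s).\tag{3}$$

The proposed estimator is

$$\widehat F_{m,\ell}(x)=\sum_{k=1}^{m-1}(u_k-u_{k+1})S_k(x).\tag{4}$$

It is continuous, and it is infinitely differentiable if $T$ is.

**Lemma 1** *We have $u_1=1$, $u_m=0$ and $\sum_i|u_i|\le9^\ell$. For every polynomial $p$ of degree at most $\ell$,*

$$\int_0^1p(s)q(s)(1-s)^M\,ds=\frac{p(0)}A.\tag{5}$$

*In particular, $\int_0^1w(s)\,ds=1/A$.*

*Proof* Comparing coefficients in (3) gives

$$u_{i+1}=(-1)^i\binom{m-1}{i}^{-1}\sum_{j+j'=i}q_jq_{j'}.$$

Thus $u_1=1$ and $u_i=0$ for $i\ge2\ell+2$, which includes $i=m$. For $j,j'\le\ell$,

$$\binom{m-1-\ell}{j}\binom{m-1-\ell}{j'}\le\binom{m-1}{j}\binom{m-1-j}{j'}\le2^{j+j'}\binom{m-1}{j+j'}.$$

Hence $\sum_i|u_i|\le\big(\sum_j\binom\ell j2^j\big)^2=9^\ell$.

The function $(\ell+1)q(s)$ is the Jacobi polynomial $P_\ell^{(1,M)}(1-2s)$ (Szegő 1975, formula (4.3.2)). It is orthogonal to all polynomials of lower degree with respect to the weight $s(1-s)^M$. It therefore suffices to check (5) for $p=1$. By the beta integral,

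$$\int_0^1q(s)(1-s)^M\,ds=\frac1{m-\ell}\sum_{j=0}^\ell\frac{(-1)^j}{j+1}\binom\ell j=\frac1A.\qquad\square$$

**Lemma 2** *For all $F\in\mathcal C$ and $x\in\mathbb R$,*

$$|\widehat F_{m,\ell}(x)-F_m(x)|\le\frac{9^\ell}{2m},\qquad |E_F\widehat F_{m,\ell}(x)-F(x)|\le\frac1{2(\ell+1)(m-\ell)}.$$

*Proof* Let $\xi$ have distribution function $T$ and be independent of the sample. Measure the distance from $x$ by

$$d(y)=\begin{cases}(1-\xi)(x-y),&y\le x,\\ \xi(y-x),&y>x.\end{cases}$$

The numbers $d(X_j)$ are almost surely distinct. Put $\varepsilon_i=1$ if the $i$th nearest observation is at most $x$, and $\varepsilon_i=0$ otherwise.

An observation $X_{j:m}\le x$ lies outside the $k$ nearest ones if and only if $j+k\le m$ and $d(X_{(j+k):m})<d(X_{j:m})$. The last inequality is equivalent to

$$\xi<\frac{x-X_{j:m}}{X_{(j+k):m}-X_{j:m}},\tag{6}$$

and (6) fails when $X_{j:m}>x$. So the number of indices $j\le m-k$ satisfying (6) is $mF_m(x)-\sum_{i\le k}\varepsilon_i$. Averaging over $\xi$, we get

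$$S_k(x)=F_m(x)-\frac1mE_\xi\sum_{i\le k}\Big(\varepsilon_i-\frac12\Big).$$

Since $u_1=1$ and $u_m=0$, it follows that

$$\widehat F_{m,\ell}(x)=F_m(x)-\frac1mE_\xi\sum_{i=1}^mu_i\Big(\varepsilon_i-\frac12\Big).\tag{7}$$

Together with Lemma 1, this proves the first inequality.

Now condition on $\xi$. The distribution function $H$ of $d(X_1)$ is continuous, so the variables $V_j=H(d(X_j))$ are independent and uniform. Let $p_\xi(s)=P(X_1\le x\mid V_1=s,\xi)$. The $i$th smallest of the $V_j$ has density $m\,b_{m-1,i-1}$, and therefore

$$E(\varepsilon_i\mid\xi)=m\int_0^1b_{m-1,i-1}(s)p_\xi(s)\,ds.$$

By (3) and (7), the bias equals $-E\int_0^1w(s)\big(p_\xi(s)-\tfrac12\big)\,ds$. As $w\ge0$ and $0\le p_\xi\le1$, its absolute value is at most $1/(2A)$. $\square$

We turn to lower bounds. With real numbers $c_0,\dots,c_m$ we associate the polynomial

$$\psi(a)=\sum_{k=0}^m\Big(c_k-\frac km\Big)b_{m,k}(a)=\sum_{k=0}^mc_kb_{m,k}(a)-a,\tag{8}$$

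for which $\psi'(0)=m(c_1-c_0)-1$. We shall use the conditions

$$|\psi(a)|\le B,\tag{9}$$

$$\sum_{k=0}^m\Big|c_k-\frac km\Big|b_{m,k}(a)\le\frac Km.\tag{10}$$

The next lemma expresses the cost of continuity. At a randomly placed cutoff, a continuous estimator cannot tell on which side a single very close observation lies.

**Lemma 3** *Let $\widehat F$ be a continuous estimator with $B(\widehat F,\mathcal M)\le B$ and $D(\widehat F,\mathcal M)\le K<\infty$. Then there are numbers $c_0,\dots,c_m$ with $c_1\le c_0$ which satisfy (9) and (10) on $[0,1]$. If $\widehat F\ge0$, they can be taken nonnegative.*

*Proof* Let $\mathcal H$ be the set of bounded nonincreasing densities on $(0,\infty)$. Fix $h\in\mathcal H$ and $\delta\in(0,1)$. Let $\Theta,U_1,\dots,U_m$ be uniform on $(0,1)$ and let $Z_1,\dots,Z_m$ have density $h$, all independent. Put

$$\zeta_k^\pm=\varphi(\Theta;\,\Theta\pm\delta U_1,\dots,\Theta\pm\delta U_k,\,\Theta+Z_{k+1},\dots,\Theta+Z_m),\qquad c_k^\pm=E\zeta_k^\pm.$$

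The number $\Phi(h)=c_0^+=c_0^-$ does not depend on $\delta$, and $|\Phi(h)|\le B$. Let $\Phi^*=\sup_{h\in\mathcal H}\Phi(h)$.

Given $\Theta$, let $F_a^\pm$ be the distribution function of a variable equal to $\Theta\pm\delta U_1$ with probability $a$, and to $\Theta+Z_1$ otherwise. The mean of $\widehat F(\Theta)$ under $F_a^\pm$, averaged over $\Theta$, is $\sum_kc_k^\pm b_{m,k}(a)$. The density of $F_a^+$ is a member of $\mathcal H$ shifted by $\Theta$, so

$$\sum_kc_k^+b_{m,k}(a)\le\Phi^*,\qquad 0\le a\le1.\tag{11}$$

If $a\ge\delta\sup h$, then $F_a^-\in\mathcal M$. Moreover, $F_a^-(\Theta)=a$, and $F_m(\Theta)=k/m$ when $k$ observations come from the first component. Hence the numbers $c_k^-$ satisfy (9) and (10) for such $a$. Taking $a=1/2$ also shows that, for small $\delta$,

$$E(\zeta_k^\pm)^2\le2^m(1+K/m)^2.\tag{12}$$

We claim that $c_1^+-c_1^-\to0$ as $\delta\to0$. The vector $\mathbf X^0=(\Theta,\Theta+Z_2,\dots,\Theta+Z_m)$ has a density on $\mathbb R^m$. The sample $\mathbf X^\pm$ appearing in $\zeta_1^\pm$ is its translate by an independent vector of length at most $\delta$. By continuity of translations in $L^1$, the law of $\mathbf X^\pm$ converges to that of $\mathbf X^0$ in total variation.

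Let $\omega_\delta(\mathbf x)$ be the modulus of continuity of $\varphi(\cdot\,;\mathbf x)$ on $[-1,2]$. It tends to zero for every $\mathbf x$, so $\omega_\delta(\mathbf X^\pm)\to0$ in probability. Since

$$|\zeta_1^\pm-\varphi(X_1^\pm;\mathbf X^\pm)|\le\omega_\delta(\mathbf X^\pm),$$

both $\zeta_1^+$ and $\zeta_1^-$ converge in distribution to $\varphi(X^0_1;\mathbf X^0)$. By (12) their means converge too, which proves the claim.

The bound (12) does not depend on $h$. We can thus pass to limits of all the $c_k^\pm$ along subsequences, first as $\delta\to0$ and then as $\Phi(h)\to\Phi^*$. In the limit $c_0^+=\Phi^*$, so the polynomial in (11) attains its maximum at $a=0$. This gives $c_1^+\le c_0^+$, and hence $c_1^-\le c_0^-$. The limits of the $c_k^-$ have all the required properties. $\square$

**Lemma 4** *Let $c_0,\dots,c_m$ be real numbers.*

1. *If $c_1\le c_0$ and (9) holds on $[0,1]$, then $B\ge1/(2m^2)$.*
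2. *If, in addition, (10) holds on $[0,1]$ with $K\ge1$, then $B\ge1/\{30m(3+\log K)\}$.*
3. *If all $c_k\ge0$, $c_1\le3B$ and (9) holds on $[0,1/m]$, then $B\ge1/(22m)$.*

*Proof* Markov's inequality says that $\max_{[0,1]}|\psi'|\le2m^2\max_{[0,1]}|\psi|$ for polynomials of degree at most $m$ (Borwein and Erdélyi 1995, Sect. 5.1). Since $\psi'(0)\le-1$, statement 1 follows.

For statement 2, put $g(z)=\psi(\sin^2(z/2))$, so that $|g''(0)|\ge1/2$. On the real axis $|g|\le B$. Let $v=\operatorname{Im}z$. From (10) and the identity $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh v$ we get $|g(z)|\le(K/m)\cosh^m v$. By Hadamard's three-lines theorem, for any $B_0\ge B$ and $V>0$,

$$|g(z)|\le B_0\exp\Big\{\frac{|v|}V\Big(\log\frac K{mB_0}+m\log\cosh V\Big)\Big\},\qquad|v|\le V.\tag{13}$$

Let $\Lambda=6+2\log K$ and suppose that $B\le B_0=1/(15m\Lambda)$. As $\Lambda\ge6$,

$$\log\frac K{mB_0}=\frac\Lambda2-3+\log(15\Lambda)\le\Lambda.$$

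Take $V=\sqrt{2\Lambda/m}$ and $N=\sqrt{2m\Lambda}$. Since $\log\cosh V\le V^2/2$, inequality (13) gives $|g(z)|\le B_0e^{N|v|}$ for $|v|\le V$. This strip contains the circle $|z|=2/N$, so Cauchy's estimate yields

$$|g''(0)|\le\tfrac12e^2N^2B_0=\frac{e^2}{15}<\frac12,$$

a contradiction.

For statement 3, let $R(t)=\sum_kc_k\binom mkt^k$. Substituting $a=t/(1+t)$ in (9) gives

$$|R(t)-t(1+t)^{m-1}|\le B(1+t)^m,\qquad0\le t\le1/m.$$

In particular $c_0\le B$. As the coefficients of $R$ are nonnegative,

$$R\Big(\frac1{4m}\Big)\le c_0+\frac{c_1}4+\frac1{16}R\Big(\frac1m\Big).$$

Put $y=(1+1/(4m))^{m-1}$. Then $1\le y\le e^{1/4}$ and $(1+1/m)^{m-1}\le y^4$. The last two displays imply

$$\frac1{4m}\Big(y-\frac{y^4}4\Big)\le B\Big(e^{1/4}+\frac74+\frac e{16}\Big)\le3.21B.$$

Finally, $y-y^4/4\ge e^{1/4}-e/4>0.6$, so $B\ge1/(22m)$. $\square$

These lemmas combine to give our main result.

**Theorem 1** *Let $m\ge2$ and $\mathcal M\subset\mathcal F\subset\mathcal C$. Then*

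$$\frac1{22m}\le\beta_m^+(\mathcal F)\le\frac1{2m},\tag{14}$$

$$\frac1{2m^2}\le\beta_m(\infty,\mathcal F)\le\frac2{m^2}.\tag{15}$$

*For every $K\ge1$, with $\lambda=\min\{m,3+\log K\}$,*

$$\frac1{30m\lambda}\le\beta_m(K,\mathcal F)\le\frac5{m\lambda}.\tag{16}$$

*Proof* All the lower bounds follow from Lemmas 3 and 4.

The function $S_1=\widehat F_{m,0}$ increases from $1/(2m)$ to $1-1/(2m)$ on $[X_{1:m},X_{m:m}]$. Replacing its constant tails by exponential ones gives a continuous distribution function within $1/(2m)$ of $F_m$. This proves (14).

For $\ell+1=\lfloor m/2\rfloor$ we have $(\ell+1)(m-\ell)\ge m^2/4$, and Lemma 2 gives (15).

For (16), take

$$\ell+1=\min\{\lfloor m/2\rfloor,\ \lfloor\log_9(2K)\rfloor+1\},$$

so that $D\le K$ by Lemma 2. If the minimum is the first term, the bias is at most $2/m^2$. Otherwise $3+\log K\le5(\ell+1)$, and the bias is at most $1/\{m(\ell+1)\}\le5/(m\lambda)$. $\square$

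**Corollary 1** *For $\ell=\lfloor(\log m)/5\rfloor$,*

$$B(\widehat F_{m,\ell},\mathcal C)\le\frac5{m\log m},\qquad\sup_x\sqrt m\,|\widehat F_{m,\ell}(x)-F_m(x)|\le m^{-0.06}.$$

*Conversely, every sequence of continuous estimators whose maximal MSE over $\mathcal C$ is bounded has maximal bias at least $(1+o(1))/(30m\log m)$.*

*Proof* The first part follows from Lemma 2, since $9^\ell\le m^{0.44}$. For the second, apply (16) with $K=O(m)$. $\square$

Thus the order $1/(m\log m)$ is attained by an estimator asymptotically equivalent to $F_m$, and no bounded MSE allows a better order.

*Example 1* The maximal bias of (1) over $\mathcal C$ is $(1+o(1))/m$, whatever the choice of $T$. Indeed, let $X=e^{\sigma Z}$ with $Z$ standard normal, and let $J=mF_m(1)$. If $2\le J\le m-1$, then $Q_J\to0$ and $Q_{J+1}\to\infty$ as $\sigma\to\infty$, so $\widetilde F_m(1)\to F_m(1)-1/m$. The other values of $J$ have total probability $(m+2)2^{-m}$.

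In comparison, for $m\ge4$ and $\gamma=(m-2)/(m-1)$,

$$\widehat F_{m,1}=(1+\gamma)S_1-\tfrac32\gamma S_2+\tfrac12\gamma S_3$$

has bias at most $1/\{4(m-1)\}$. By (7), it stays within $5/(4m)$ of $F_m$.

## 3 Exact constants and typical distributions

For the class $\mathcal M$ the reduction in Lemma 3 is sharp enough to give exact constants. Let

$$I(\rho)=\tfrac12\{(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\},\qquad0\le\rho\le1.$$

This function increases from 0 to $\log2$. It satisfies $I(\rho)\le\rho^2$, and $I(\rho)\sim\rho^2/2$ as $\rho\to0$.

**Theorem 2** *For every $m\ge2$,*

$$\beta_m(\infty,\mathcal M)=\frac1{2m^2}.$$

*Let $m\to\infty$ and $K=K_m\to\infty$, and define $\rho$ by $I(\rho)=\min\{m^{-1}\log K,\log2\}$. Then*

$$\beta_m(K,\mathcal M)\sim\frac1{2m^2\rho^2}.\tag{17}$$

*In particular, $\beta_m(K,\mathcal M)\sim1/(4m\log K)$ if also $\log K=o(m)$.*

*Proof* We first turn polynomials into estimators. Let $\psi=\sum_k\psi_kb_{m,k}$ satisfy $\psi'(0)=-1$, and put $c_k=\psi_k+k/m$, so that $c_0=c_1$. For $\eta\in(0,1)$ consider an estimator of Zieliński's type with modified jumps,

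$$\widehat F(x)=c_0+\sum_{j=2}^m(c_j-c_{j-1})\,T\Big(\frac{x-X_{j:m}}{\eta H_m}\Big).$$

Let $J=mF_m(x)$. Then $\widehat F(x)=c_J$, unless $J\ge2$ and $x-X_{J:m}<\eta H_m$. In that case $\widehat F(x)$ lies between $c_{J-1}$ and $c_J$.

Let $\theta$ be the left endpoint of $F\in\mathcal M$. In the exceptional case $H_m\le x-\theta$, so some observation belongs to $(x-\eta(x-\theta),x]$. Since the density is nonincreasing, this has probability at most $m\eta$. Also $Ec_J-F(x)=\psi(F(x))$. Letting $\eta\to0$, we obtain

$$\beta_m(K,\mathcal M)\le\max_{[0,1]}|\psi|\qquad\text{whenever}\quad K\ge1+m\max_k|\psi_k|.\tag{18}$$

Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$. The choice $\psi(a)=\mathcal T_m(1-2a)/(2m^2)$ in (18), together with (15), proves the first assertion.

For the upper bound in (17), fix $\epsilon\in(0,1)$ and put

$$r=\lceil\epsilon m\rceil,\qquad m'=m-r,\qquad N=\lfloor\rho m'\rfloor,\qquad\psi(a)=\frac{(1-a)^r\,\mathcal T_N(1-2a)}{2N^2+r}.$$

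Then $\psi'(0)=-1$ and $|\psi|\le1/(2N^2)$ on $[0,1]$. The substitution $a=s^2/(1+s^2)$ shows that $(2N^2+r)\binom mk\psi_k$ is the coefficient of $s^{2k}$ in

$$(1+is)^{m'+N}(1-is)^{m'-N}.$$

On the circle $|s|^2=t$ we have $|1+is|^2+|1-is|^2=2(1+t)$. By the weighted arithmetic–geometric mean inequality, the modulus of the product is there at most $(1+t)^{m'}e^{m'I(N/m')}\le(1+t)^{m'}K^{1-\epsilon}$. Cauchy's estimate with $t=a/(1-a)$ gives

$$|\psi_k|\,b_{m,k}(a)\le r^{-1}(1-a)^rK^{1-\epsilon},\qquad0<a<1.\tag{19}$$

The sequence $\pi_k=e^{-k}k^k/k!$ decreases. Hence, for $1\le k\le m'$,

$$b_{m,k}(k/m)=\frac{\pi_k\pi_{m-k}}{\pi_m}\ge\pi_k\ge\frac1{3\sqrt k}.$$

Taking $a=k/m$ in (19) and using $\sqrt k\,e^{-\epsilon k}\le\epsilon^{-1/2}$, we get $m|\psi_k|\le3\epsilon^{-3/2}K^{1-\epsilon}$. This bound also holds for the remaining $k$, because $|\psi_0|\le1/r$ and $\psi_k=0$ for $k>m'$. Thus (18) applies for large $m$. Since $m\rho\ge mI(\rho)\to\infty$, we have $N\sim(1-\epsilon)m\rho$. Letting $\epsilon\to0$ proves the upper bound.

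For the lower bound, put $N=m\rho$. Suppose that for some $\epsilon\in(0,1)$, along a subsequence,

$$\beta_m(K,\mathcal M)<B_0=\frac{1-\epsilon}{2N^2}.$$

By (15), $\rho<1$, so $\log K=mI(\rho)$. Take $\psi$ from Lemma 3 and apply (13) with $V=\operatorname{artanh}\rho$. Since $I(\rho)+\log\cosh V=\rho V$,

$$\log\frac K{mB_0}+m\log\cosh V=NV+\log\frac{2m\rho^2}{1-\epsilon}=(1+o(1))NV.$$

Here we used $NV\ge m\rho^2\ge\log K\to\infty$.

The functions $g(z/N)/B_0$ are therefore bounded by $e^{(1+o(1))|\operatorname{Im}z|}$ on strips which exhaust the plane. By Montel's theorem, a subsequence converges to an entire function $g_0$ with

$$|g_0(z)|\le e^{|\operatorname{Im}z|},\qquad|g_0''(0)|\ge\frac1{1-\epsilon}.$$

By Bernstein's inequality, an entire function of exponential type at most 1 which is bounded by 1 on $\mathbb R$ has all its derivatives bounded by 1 on $\mathbb R$ (Boas 1954, Chap. 11). This is a contradiction. $\square$

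The unfavourable distributions in Lemma 3 depend on $m$, and the cutoff lies near the end of their support. For the orders $1/m$ and $1/(m\log m)$, neither feature is essential. Recall that a subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3** *Let $\widehat F^{(m)}$, $m\ge2$, be continuous estimators bounded in absolute value by a common constant $C$. For a density $f$ with distribution function $F$ and a nonempty open interval $\Delta$, put*

$$\gamma_m(f,\Delta)=\sup_{x\in\Delta}|E_f\widehat F^{(m)}(x)-F(x)|.$$

*There is a residual set in the space of densities with the $L^1$ metric such that, for every $f$ in this set and every $\Delta$,*

$$\limsup_{m\to\infty}\,(m\log m)\,\gamma_m(f,\Delta)\ge\frac1{121}.$$

*If the estimators are nondecreasing, the same holds with the conclusion $\limsup_m m\,\gamma_m(f,\Delta)\ge1/45$.*

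*Proof* It suffices to treat a fixed bounded interval $\Delta$ with rational endpoints. Put $\epsilon_m=1/(121m\log m)$ in the first case and $\epsilon_m=1/(45m)$ in the second. Each $\gamma_m(\cdot,\Delta)$ is continuous, so the sets

$$\{f:\ \gamma_m(f,\Delta)>\epsilon_m\text{ for some }m\ge m_0\}$$

are open. We have to show that they are dense.

Suppose that one of them is not. Then there are a density $f_0$ and $\eta\in(0,1)$ such that $\gamma_m((1-a)f_0+ah,\Delta)\le\epsilon_m$ for all $m\ge m_0$, all $a\le\eta$ and all densities $h$. Let $\Theta$ be uniform on a compact subinterval of $\Delta$, and let $h$ be uniform on $(\Theta,\Theta+\delta)\subset\Delta$. Denote by $c_k(\delta)$ the mean of

$$\widehat F^{(m)}(\Theta+\delta)-\widehat F^{(m)}(\Theta)$$

when $k$ observations come from $h$ and the others from $f_0$.

For $k=0$ the law of the sample does not depend on $\delta$. For $k=1$ its density is bounded by a fixed multiple of $\mathbf 1_\Delta(x_1)\prod_{i\ge2}f_0(x_i)$. Bounding the increment by the modulus of continuity and using dominated convergence, we get $c_0(\delta)\to0$ and $c_1(\delta)\to0$ as $\delta\to0$. The corresponding increment of the true distribution function tends to $a$. Along a subsequence we thus obtain numbers $c_k$ with

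$$c_0=c_1=0,\qquad|c_k|\le2C,\qquad|\psi(a)|\le2\epsilon_m\quad\text{for }0\le a\le\eta.$$

If the estimators are nondecreasing, then $c_k\ge0$. For $m\ge1/\eta$, statement 3 of Lemma 4 gives $2\epsilon_m\ge1/(22m)$, which is false.

In the general case consider $(1-a)^m\psi(a)$. Its derivative at zero is $-1$, and its coefficients in the basis $b_{2m,k}$ are bounded by $2C+1$. On $[0,1]$ it is bounded by $\max\{2\epsilon_m,(2C+1)(1-\eta)^m\}$, which equals $2\epsilon_m$ for large $m$. Apply statement 2 of Lemma 4 with $2m$ in place of $m$ and $K=2m(2C+1)$. It gives $\epsilon_m\ge(1+o(1))/(120m\log m)$, which is again false. $\square$

## 4 Area under the smoothed ROC curve

Theorem 1 describes the bias of the estimated specificity and sensitivity. One might hope that integration along the curve cancels most of it. We show that, in the worst case, it does not.

Let $\widehat F$ and $\widehat G$ be continuous estimators which depend only on $\mathbf X_m$ and only on $\mathbf Y_n$, respectively. Assume that their absolute values and total variations are bounded by a nonrandom constant, which may depend on $m$ and $n$. We call

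$$\widehat{AUC}=\int(1-\widehat G)\,d\widehat F$$

a *separately smoothed* estimator. If $\widehat F$ and $\widehat G$ are distribution functions, it is the area under the curve $1-\widehat G(\widehat F^{-1}(1-t))$, and its bias is the integrated bias of that curve. Separate smoothing is an essential restriction, since a bandwidth chosen small relative to the spacings of the pooled sample reproduces $AUC_{m,n}$ exactly.

Put $\nu=\min\{m,n\}$. Let $\alpha_{m,n}(K)$ be the infimum of

$$\sup_{F,G\in\mathcal C}|E\,\widehat{AUC}-AUC|$$

over separately smoothed estimators such that $E(\widehat{AUC}-AUC_{m,n})^2\le(K/\nu)^2$ for all $F,G\in\mathcal C$. Let $\alpha^+_{m,n}$ be the infimum over separately smoothed estimators for which $\widehat F$ and $\widehat G$ are distribution functions. We write $\operatorname{TV}$ for total variation.

**Lemma 5** *For every $F\in\mathcal C$, the function $\bar F=E_F\widehat F_{m,\ell}$ satisfies $\operatorname{TV}(\bar F)\le1+\sqrt2$.*

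*Proof* Given two observations $y<z$, exactly $k-1$ of the others fall between them with probability $b_{m-2,k-1}(F(z)-F(y))$. Moreover,

$$w'=(m-1)\sum_{k=1}^{m-1}(u_{k+1}-u_k)b_{m-2,k-1}.$$

By (2) and (4), it follows that

$$\bar F(x)=\text{const}-\iint_{y<z}T\Big(\frac{x-y}{z-y}\Big)w'(F(z)-F(y))\,dF(y)\,dF(z).$$

Hence

$$\operatorname{TV}(\bar F)\le\int_0^1(1-s)|w'(s)|\,ds\le\frac MA+2\int_0^1|qq'|(1-s)^{M+1}ds.$$

All zeros of $q$ lie in $(0,1)$ and $q(0)=1$, so $q'(0)\le0\le q''(0)$. Integration by parts and (5) give

$$\int_0^1(q')^2(1-s)^{M+1}ds=-q'(0)-\frac{q''(0)-(M+1)q'(0)}A\le-q'(0).$$

Now $-q'(0)=\ell(m+1-\ell)/2\le A/2$, while $\int_0^1q^2(1-s)^{M+1}ds\le1/A$ and $M\le A$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Theorem 4** *Let $m,n\ge2$, $2\le K\le\infty$ and $\lambda=\min\{\nu,3+\log K\}$. Then*

$$\frac1{22\nu}\le\alpha^+_{m,n}\le\frac1\nu,\qquad\frac1{72\nu\lambda}\le\alpha_{m,n}(K)\le\frac{36}{\nu\lambda}.$$

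*Proof* Let $F_0,G_0$ be distribution functions without common jumps, and let $F_1,G_1$ be continuous functions of bounded variation. Integration by parts gives

$$\int(1-G_1)\,dF_1-\int(1-G_0)\,dF_0=\int(G_0-G_1)\,dF_1+\int(F_1-F_0)\,dG_0-F_1(-\infty).\tag{20}$$

For the distribution functions used to prove (14), this shows that $|\widehat{AUC}-AUC_{m,n}|\le1/\nu$. Hence $\alpha^+_{m,n}\le1/\nu$.

In general, the absolute value of (20) is at most

$$\|G_1-G_0\|_\infty\operatorname{TV}(F_1)+2\|F_1-F_0\|_\infty.\tag{21}$$

Use the estimator (4) for both samples, with

$$\ell+1=\min\{\lfloor\nu/2\rfloor,\ \lfloor\log_{81}(K/2)\rfloor+1\}.$$

Since $\operatorname{TV}(\widehat F_{m,\ell})\le2\cdot9^\ell$, Lemma 2 and (21) give $|\widehat{AUC}-AUC_{m,n}|\le2\cdot81^\ell/\nu\le K/\nu$. By independence, $E\,\widehat{AUC}=\int(1-\bar G)\,d\bar F$, where $\bar G=E\widehat G$. Lemmas 2 and 5 and (21) then yield

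$$|E\,\widehat{AUC}-AUC|\le\frac{3+\sqrt2}{2(\ell+1)(\nu-\ell)}.$$

If $\ell+1=\lfloor\nu/2\rfloor$, this is at most $9/\nu^2$. Otherwise $3+\log K\le8.1(\ell+1)$, and it is at most $36/(\nu\lambda)$.

For the lower bounds, assume first that $m\le n$, and let $B$ be the maximal bias. Let $\Theta$ and $U$ be independent and uniform on $(0,1)$ and $(1,2)$, respectively, and let $\delta<1/2$. Given $\Theta$, take $G$ uniform on $(\Theta-\delta,\Theta+\delta)$. Let $X$ equal $\Theta\pm\delta U$ with probability $a$, and be uniform on $(2,3)$ otherwise. Denote by $c_k^\pm$ the mean of $\widehat{AUC}$, averaged over $\Theta$, when $k$ of the $X_i$ come from the first component. For the minus sign, $AUC=a$ and $AUC_{m,n}=k/m$. For the plus sign, both are zero. Clearly $c_0^+=c_0^-$.

Integration by parts and the bounds on $\widehat G$ give

$$|c_1^+-c_1^-|\le C\,E\big\|\varphi(\cdot\,;\Theta+\delta U,X_2,\dots,X_m)-\varphi(\cdot\,;\Theta-\delta U,X_2,\dots,X_m)\big\|_\infty,$$

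where $C$ does not depend on $\delta$, and $X_2,\dots,X_m$ are uniform on $(2,3)$. The map $x_1\mapsto\varphi(\cdot\,;x_1,X_2,\dots,X_m)$ is bounded and measurable, with values in the separable Banach space $C[-\infty,\infty]$. Translations of such maps are continuous in $L^1$ on bounded intervals. Hence $c_1^+-c_1^-\to0$ as $\delta\to0$.

Pass to limits along a subsequence. The numbers $c_k=c_k^--c_k^+$ satisfy $c_0=c_1=0$, as well as (9) and (10) with $2B$ and $2K$ in place of $B$ and $K$. Since $3+\log(2K)\le1.2(3+\log K)$, statements 1 and 2 of Lemma 4 give $B\ge1/(72m\lambda)$.

If $\widehat F$ and $\widehat G$ are distribution functions, then all $c_k^\pm\ge0$ and

$$c_1^-=c_1^+\le\frac B{b_{m,1}(1/m)}\le3B.$$

Statement 3 of Lemma 4, applied to the $c_k^-$, gives $B\ge1/(22m)$.

If $n<m$, take $F$ uniform on $(\Theta-\delta,\Theta+\delta)$. Let $Y$ equal $\Theta\mp\delta U$ with probability $a$, and be uniform on $(-2,-1)$ otherwise. As $\widehat{AUC}$ is also Lipschitz in $\widehat G$ for the supremum norm, the same argument applies. $\square$

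## 5 Concluding remarks

Continuity has a strictly positive cost in maximal bias, even if an arbitrarily large finite MSE is accepted. Among continuous estimators which are distribution functions, that of Jokiel-Rokita and Pulit (2013) has the optimal order $1/m$, although not the optimal constant. Giving up monotonicity gains a factor of order $\log m$ with no first-order loss in variance. By (16), a maximal bias of order $m^{-1-\epsilon}$ forces a maximal MSE of at least $\exp(cm^\epsilon)$ for some $c>0$ and all large $m$. Such bounds matter when estimates from many small samples are averaged, since averaging reduces the variance and leaves the bias unchanged.

Our lower bounds use distributions with a narrow cluster at an unknown location, and they do not exclude a smaller bias on smoothness classes. We have studied the bias at fixed cutoffs and that of the area, and not the vertical bias of the ROC curve at a fixed false positive rate. The sharp constants for the class $\mathcal C$ remain open. In particular, we have shown that $m^2\beta_m(\infty,\mathcal C)$ lies between $1/2$ and $2$, but we do not know whether it converges.
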